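\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{seq}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Optimal Generalization Error Bounds for Single-Layer Transformers on Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the best bound on the complexity of a single-layer Transformer that can be deduced from the covering numbers of its query--key weights. The examples may be arbitrarily dependent, and neither the sequence length nor the dimension enters separately. If the weights are covered by $e^{2^m}$ balls of radius $\eta_m$, and $\kappa$ is the least $2^m$ with $\eta_m^2\le2^m$, then the sequential Rademacher complexity on $n$ examples is at most of order $n^{-1/2}(\kappa+\sum_{\kappa\le2^m\le n}\eta_m^2)^{1/2}$. The sum disappears for smooth activations. Both bounds are attained for every sequence $(\eta_m)$. In particular, a log-covering bound $q^2/\varepsilon^2$ with $q\ge1$ gives the rate $\sqrt{q/n}$, whereas Truong's bound is at least of order $q/\sqrt n$ and needs independent data. We also obtain matching upper and lower bounds under rank constraints and, more generally, under a prescribed decay of the singular values.
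\end{abstract}

\section{Introduction}
Transformers \cite{Vaswani} are commonly trained on data that are far from independent. In next-token prediction, each input is a prefix of the next one, and its length grows with the number of examples. A generalization theory for this situation should therefore tolerate dependence and be free of the sequence length.

For feedforward networks, norm-based bounds are usually derived from Rademacher complexity \cite{BFT,GRS}. Its counterpart for dependent data is the larger \emph{sequential} Rademacher complexity of Rakhlin, Sridharan and Tewari \cite{RSTa,RSTb}. The contraction lemma, which removes the activation in classical proofs, does not carry over. The substitute in \cite{RSTb} loses a factor $\log^{3/2}n$. A logarithmic loss can be avoided for certain small classes \cite{BDR}, but not in general \cite{Contr}.

For Transformers, Edelman et al.\ \cite{Edelman} proved a norm-based bound that is logarithmic in the sequence length. Trauger and Tewari \cite{TT} removed the length and obtained the rate $(\log n)/\sqrt n$ for one layer from a covering bound on the query--key matrices. The main theorem of Truong \cite{Truong}, which is our starting point, removes the factor $\log n$ by assuming a second, parametric covering bound. These results concern independent examples, and they leave open which function of the covering numbers is the right one.

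Our contributions are the following.
\begin{itemize}
\item We identify this function for arbitrarily dependent data, both for Lipschitz and for smooth activations (Theorem~\ref{thm:main}). It is optimal for every growth pattern of the covering numbers and every sample size (Theorem~\ref{thm:opt}).
\item Under the hypothesis of \cite{Truong}, we replace the factor $q\log(1/\varepsilon_0)$ by $\sqrt q$. Neither independence nor the parametric covering bound is needed (Corollary~\ref{cor:q}).
\item We determine the joint effect of rank, norm, dimension and sample size (Corollary~\ref{cor:rank}). Theorem~\ref{thm:spec} treats general singular value decay, which makes precise the discussion of effective rank in \cite{Truong}.
\end{itemize}

Several recent papers study related questions. Li et al.\ \cite{Li} derive excess risk bounds from offset Rademacher complexity, Sakai and Imaizumi \cite{SI} give spectrum-adaptive bounds for deep Transformers, and Yang et al.\ \cite{YSL} study the VC dimension. For dependent data, \cite{Limmer,Kavian} assume a Markov structure, and Lotfi et al.\ \cite{Lotfi} give martingale bounds for compressed models. We are not aware of a published sharp bound on the sequential complexity of softmax attention.

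Our proofs build on known ideas. Lemma~\ref{lem:dv} is a martingale form of the information bound of \cite{XR}, and chaining with such bounds appears in \cite{AAV,ZTL}. Lemma~\ref{lem:lin} is a variant of the analysis of Bayesian linear prediction \cite{KN}. Gaussian smoothing with a Laplacian correction was used by Nakakita \cite{Nakakita} for logistic regression; see also \cite{LN}. Our main step is to linearize the attention around a noisy copy of its weights, and to charge all levels of the chain to the spectrum of a single Jacobian. The covering radii then add in squares.

\section{Background}
\subsection{Matrix Norms}
We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, and $\|A\|_{2\to2}$ and $\|A\|_F$ for its spectral and Frobenius norms. The largest $\ell_1$ norm of a row is $\|A\|_{1,\infty}$, which is how this norm is used in the single-layer arguments of \cite{TT,Truong}. Unmarked norms are Euclidean, and $\mathbb B^D$ is the unit ball of $\R^D$. The symbols $C,\lesssim,\gtrsim,\asymp$ refer to universal constants.

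\subsection{Generalization and Rademacher Complexity}
Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs. Inputs $X_1,\dots,X_n$ are \emph{predictable} if $X_i$ is a function of $\epsilon_{<i}=(\epsilon_1,\dots,\epsilon_{i-1})$. Define
\[
\Rs_n(\F)=\sup_{(X_i)\text{ predictable}}\ \frac1n\,\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_if(X_i).
\]
Restricting to deterministic inputs gives the worst-case classical complexity $\Rc_n(\F)\le\Rs_n(\F)$. By \cite[Theorem 2]{RSTa}, for every joint law of $(X_i,y_i)_{i\le n}$ and every bounded loss $\ell$,
\begin{equation}\label{eq:gap}
\mathrm{gap}_n:=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\Big(\E\big[\ell(f(X_i),y_i)\,\big|\,(X_j,y_j)_{j<i}\big]-\ell(f(X_i),y_i)\Big)\le2\Rs_n(\ell\circ\F).
\end{equation}
For i.i.d.\ data, $\mathrm{gap}_n$ is the usual expected uniform generalization gap.

\subsection{Covering Numbers}
A \emph{profile} is a nonincreasing positive sequence $\eta=(\eta_m)_{m\ge0}$. A subset of a Euclidean space \emph{has profile $\eta$} if, for each $m$, it is covered by at most $e^{2^m}$ closed balls of radius $\eta_m$. We put
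\[
m_0=\min\{m\ge0:\eta_m^2\le2^m\},\qquad\kappa=2^{m_0},\qquad
\Gamma_n=\kappa+\sum_{m:\ \kappa\le2^m\le n}\eta_m^2 .
\]
We use the standard fact that a subset of $\rho\mathbb B^D$ has a $\delta$-net with at most $(1+2\rho/\delta)^D$ points.

\subsection{Self-Attention and Transformers}
The model is that of \cite{TT,Truong}. An input $X\in\R^{T\times d}$ has rows $x_1,\dots,x_T$ with $\|x_t\|\le B_x$, which is weaker than $\|X\|_{1,\infty}\le B_x$. The length $T$ is unrestricted and may vary between inputs. The first row is the query token. The class $\F$ consists of the functions
\[
f(X)=w^\top W_c^\top\sigma\big(W_v^\top X^\top\mathrm{softmax}(XW_{QK}^\top x_1)\big)
\]
with $\|w\|_1\le B_w$, $\|W_c^\top\|_{1,\infty}\le B_{W_c}$, $\|W_v^\top\|_{1,\infty}\le B_{W_v}$ and $W_{QK}\in\W$. The hidden width is arbitrary. The activation acts entrywise, is $L_\sigma$-Lipschitz, and has $\sigma(0)=0$.

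Unless stated otherwise, we normalize $B_x=B_w=B_{W_c}=B_{W_v}=L_\sigma=1$. This replaces $W_{QK}$ by $B_x^2W_{QK}$, replaces $\sigma(u)$ by $\sigma(B_{W_v}B_xu)/(L_\sigma B_{W_v}B_x)$, and divides $f$ by
\[
B=B_wB_{W_c}L_\sigma B_{W_v}B_x .
\]
Then $|f|\le1$. The scores have the form $\ip\theta{\varphi_t}$ with $\|\varphi_t\|\le1$ in each of two settings.
\begin{itemize}
\item \emph{Fixed query.} All inputs have the same $x_1=x_{\texttt{[CLS]}}$, as in \cite{Truong}. Take $\theta=W_{QK}^\top x_1$ and $\varphi_t=x_t$.
\item \emph{Free query.} The query varies with the input; it may be the latest token of a text. Take $\theta=W_{QK}$ and $\varphi_t=x_1x_t^\top$, with the Frobenius inner product.
\end{itemize}
In both settings $\Theta$ denotes the set of admissible $\theta$.

\section{Covering and Prediction Bounds for Linear Function Classes}
\subsection{Covering Numbers under Singular Value Constraints}
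For $r\le d$ and $\beta_1\ge\dots\ge\beta_r>0$, let
\[
\W_\beta=\{W\in\R^{d\times d}:\operatorname{rank}W\le r,\ s_j(W)\le\beta_j\text{ for }j\le r\},\qquad p_j=d\log(1+\beta_j^2/d).
\]
\begin{lemma}\label{lem:cover}
For every real $J>0$, the set $\W_\beta$ is covered by at most $\exp(5\sum_jp_j+5dJ)$ Frobenius balls of squared radius $52\sum_jp_j\min\{1,j/J\}^2$.
\end{lemma}
\begin{proof}
Put $\delta_j=\min\{\beta_j,\sqrt d\}\min\{1,j/J\}$. Partition $\beta_j\mathbb B^d$ into cells of diameter at most $2\delta_j$, using one cell if $\delta_j=\beta_j$ and at most $(3\beta_j/\delta_j)^d$ cells otherwise. For each $W$, fix a singular value decomposition $U\Sigma V^\top$ with $r$ columns, and record the cells containing the $j$th columns of $U\Sigma$ and $V\Sigma$. The logarithm of the number of records is at most
\[
2d\sum_{j:\,\beta_j^2>d}\log\frac{3\beta_j}{\sqrt d}+2d\sum_{j<J}\log\frac{3J}j\le5\sum_jp_j+5dJ .
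\]
For two matrices with the same record, write
\[
W-W'=(U\Sigma-U'\Sigma')V^\top+U'(\Sigma'-\Sigma)V^\top+U'(V\Sigma-V'\Sigma')^\top .
\]
Each term has Frobenius norm at most $2\|\delta\|$. For the middle term this holds because the diagonal of $\Sigma$ lists the column norms of $U\Sigma$. Finally, $36\min\{\beta_j^2,d\}\le36p_j/\log2\le52p_j$.
\end{proof}

\subsection{Prediction from Messages}
On predictable inputs we replace covers by random messages. A \emph{message} $Z=(Z_0,\dots,Z_n)$ is drawn from a law $\mathsf P_\epsilon$ that may depend on all the signs. It has \emph{cost} at most $R$ if $\E\,\KL(\mathsf P_\epsilon\|\mathsf Q_\epsilon)\le R$ for some reference laws $\mathsf Q_\epsilon$ with the following property: the law of $Z_0$ does not depend on $\epsilon$, and the law of $Z_i$ given $Z_{<i}$ depends on $\epsilon$ only through $\epsilon_{<i}$. A sequence $(\psi_i)$ is \emph{decodable} if $\psi_i$ is a function of $(Z_{\le i},\epsilon_{<i})$. Two messages drawn independently given $\epsilon$ form one message, and their costs add.

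\begin{lemma}\label{lem:dv}
If $(\psi_i)$ is square integrable and decodable from a message of cost at most $R$, then
\[
\Big|\E\sum_i\epsilon_i\psi_i\Big|\le\Big(2R\sum_i\E\psi_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Under the joint reference law $\mathsf Q$, the variables can be generated in the order $Z_0,Z_1,\epsilon_1,\dots,Z_n,\epsilon_n$, each sign being fair given its predecessors. Hence $\E_{\mathsf Q}\exp\sum_i(\tau\epsilon_i\psi_i-\tau^2\psi_i^2/2)\le1$ for all real $\tau$. The Donsker--Varadhan inequality gives $\tau\E\sum_i\epsilon_i\psi_i\le R+\frac{\tau^2}2\sum_i\E\psi_i^2$. Optimize over $\tau$.
\end{proof}

Let $\omega(x)=\min\{x^2,\sqrt x\}$, and define an effective dimension of a matrix $A$ at level $\lambda>0$ by
\[
\D_\lambda(A)=\sum_j\omega\big(s_j(A)/\sqrt\lambda\big)^2 .
\]
It is continuous and nonincreasing in $\lambda$, and
\begin{equation}\label{eq:D}
\int_0^\infty\D_\lambda(A)\,d\lambda=3\|A\|_F^2,\qquad
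\D_\lambda(A)\le2\D_\lambda(A')+\frac{8}{\lambda}\|A-A'\|_F^2 .
\end{equation}
The identity follows by integrating each term. The inequality holds because $\omega$ is $2$-Lipschitz and $\sum_j(s_j(A)-s_j(A'))^2\le\|A-A'\|_F^2$ (Mirsky's inequality).

\begin{lemma}\label{lem:lin}
Let $A$ have rows $a_1,\dots,a_n$ of norm at most $1$. Let $\rho,K>0$, $\lambda\ge1$, $\|\vartheta\|\le\rho$ and $\tau=\rho^2/K$. Consider the laws $\mathsf P=N(A\vartheta,\tau\lambda I)$ and $\mathsf Q=N(0,\tau(\lambda I+AA^\top))$ of $(Z_1,\dots,Z_n)$, and put $\hat Z_i=\E_{\mathsf Q}[Z_i\mid Z_{<i}]$. The $\mathsf Q$-law of $Z_i$ given $Z_{<i}$ depends on $A$ only through $a_1,\dots,a_i$, and
\[
2\KL(\mathsf P\|\mathsf Q)\le K+\D_\lambda(A),\qquad
\sum_i\E_{\mathsf P}\big(\ip{a_i}\vartheta-\hat Z_i\big)^2\le2\lambda\rho^2\Big(1+\frac{\D_\lambda(A)}K\Big).
\]
\end{lemma}
\begin{proof}
The first claim is read off the covariance. With $z_j=s_j(A)^2/\lambda$,
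\[
2\KL(\mathsf P\|\mathsf Q)=\sum_j\Big(\log(1+z_j)-\frac{z_j}{1+z_j}\Big)+\frac1\tau\vartheta^\top A^\top(\lambda I+AA^\top)^{-1}A\vartheta .
\]
The $j$th summand is at most $\min\{z_j^2,\sqrt{z_j}\}$, and the last term is at most $\rho^2/\tau=K$. The conditional variances under $\mathsf Q$ are at most $\tau(\lambda+1)\le2\tau\lambda$. The chain rule therefore gives $2\KL(\mathsf P\|\mathsf Q)\ge\sum_i\E_{\mathsf P}(\ip{a_i}\vartheta-\hat Z_i)^2/(2\tau\lambda)$.
\end{proof}

\section{Softmax Sensitivity}
Fix an input. For $y\in\R^T$, let
\[
\pi_t(\theta)=\frac{e^{\ip\theta{\varphi_t}}}{\sum_{t'}e^{\ip\theta{\varphi_{t'}}}},\qquad
g(\theta,y)=\sum_t\pi_t(\theta)y_t,\qquad S(\theta,y)=\sum_t\pi_t(\theta)y_t^2 .
\]
In this section the gradient $\nabla$ and the Laplacian $\Delta$ act on $\theta$. A Gaussian perturbation of $\theta$ may move some scores a great deal when $T$ is large. The next lemma shows that its effect on $g$ is nevertheless bounded independently of $T$ and of the dimension.

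\begin{lemma}\label{lem:soft}
(a) We have $g^2\le S$, $\|\nabla g\|^2\le S$ and $|\Delta g|\le4\sqrt S$.

(b) Let $y,y'\in[-1,1]^T$, $0<\nu\le1$ and $Y=\theta+\nu\xi$ with $\xi\sim N(0,I)$. Then
\begin{align*}
\E\big(g(\theta,y)-g(Y,y')-\ip{\nabla g(Y,y')}{\theta-Y}\big)^2&\lesssim\nu^4+S(\theta,y-y'),\\
\E\|\nabla g(Y,y')-\nabla g(\theta,y)\|^2&\lesssim\nu^2+S(\theta,y-y').
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde\varphi_t=\varphi_t-\sum_{t'}\pi_{t'}\varphi_{t'}$. Then $\|\tilde\varphi_t\|\le2$, $\sum_t\pi_t\|\tilde\varphi_t\|^2\le1$, and
\[
\nabla g=\sum_t\pi_ty_t\tilde\varphi_t,\qquad\nabla^2g=\sum_t\pi_t(y_t-g)\tilde\varphi_t\tilde\varphi_t^\top .
\]
Part (a) follows from the Cauchy--Schwarz inequality.

By (a) and linearity in $y$, it suffices to prove (b) for $y=y'$. For $u\in[0,1]$, put $\theta_u=\theta+u\nu\xi$ and $M_u=\sum_t\pi_t(\theta_u)\ip\xi{\varphi_t}^2$. The Hessian at $\theta_u$ satisfies $|\xi^\top\nabla^2g\,\xi|\le2M_u$ and $\|\nabla^2g\,\xi\|\le2\sqrt{M_u}$. Jensen's inequality in the denominator of the softmax gives
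\[
\pi_t(\theta_u)\le\pi_t(\theta)\,e^{u\nu\ip\xi{\tilde\varphi_t}},
\]
where $\tilde\varphi_t$ is evaluated at $\theta$. Consequently
\[
\E M_u^2\le\sum_t\pi_t(\theta)\,\E\big[\ip\xi{\varphi_t}^4e^{u\nu\ip\xi{\tilde\varphi_t}}\big]\le\sqrt{105}\,e^4 .
\]
Both estimates now follow from Taylor's formula with integral remainder along $u\mapsto\theta_u$.
\end{proof}

\section{Optimal Generalization Error Bounds for Single Layer Transformers}
\subsection{Single Layer Single Head}
Call the normalized activation \emph{$\mu$-smooth} if $\sigma\in C^2(\R)$ and $|\sigma''|\le\mu$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $\Theta$ has profile $\eta$, with a fixed or a free query. For every $n\ge1$:
\begin{enumerate}
\item[(i)] $\Rs_n(\F)\lesssim\sqrt{\Gamma_n/n}$;
\item[(ii)] $\Rs_n(\F)\lesssim(1+\mu)\sqrt{\kappa/n}$ if $\sigma$ is $\mu$-smooth;
\item[(iii)] $\Rc_n(\F)\lesssim\sqrt{\kappa/n}$.
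\end{enumerate}
\end{theorem}
\begin{proof}
Fix predictable inputs, and let $g_i$ be the function $g$ of the input $X_i$. Since $\|W_cw\|_1\le1$,
\[
\sup_{f\in\F}\sum_i\epsilon_if(X_i)\le\sum_{\pm}\ \sup_{\theta\in\Theta,\ \|v\|_1\le1}\ \pm\sum_i\epsilon_i\sigma(g_i(\theta,X_iv)),
\]
because both suprema on the right are nonnegative. The hypotheses are unchanged under $\sigma\mapsto-\sigma$. It thus suffices to bound
\[
\Lambda=\E\sum_i\epsilon_i\sigma(u_i),\qquad u_i=g_i(\theta,X_iv)\in[-1,1],
\]
where $\theta\in\Theta$ and $v$, with $\|v\|_1\le1$, are arbitrary functions of $\epsilon$. About the vectors $\varphi_t$ we use only that they are predictable and have norm at most $1$.

\emph{Proof of (i).} We may assume $\kappa\le n$. Let $m_1=\lfloor\log_2n\rfloor$. Below, $m$ ranges over $m_0\le m\le m_1$.

\emph{Step 1: a common budget for all levels.} Let $A^*$ have rows $\nabla g_i(\theta,X_iv)$, so that $\|A^*\|_F^2\le n$. Define the deterministic numbers
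\[
\lambda_m^*=\inf\{\lambda>0:\E\D_\lambda(A^*)\le2^m\},\qquad\lambda_m=\lambda_m^*+1+n\kappa4^{-m}.
\]
By \eqref{eq:D},
\[
\sum_m2^m\lambda_m^*=\int_0^\infty\sum_m2^m\mathbf 1\{\E\D_\lambda(A^*)>2^m\}\,d\lambda\le2\int_0^\infty\E\D_\lambda(A^*)\,d\lambda\le6n .
\]
Therefore
\begin{equation}\label{eq:budget}
\sum_m2^m\lambda_m\le10n .
\end{equation}

\emph{Step 2: the message at level $m$.} Put $K=2^m$ and $\nu^2=\kappa/K\le1$. Let $c$ be a center of the $m$th cover with $\|\theta-c\|\le\eta_m$. The message begins with
\[
Z_0=(c,Y,\tilde v),\qquad Y=\theta+\nu\xi,\qquad\tilde v=v+\zeta/K,
\]
where $\xi$ is standard Gaussian, $\zeta$ has density proportional to $e^{-\|\zeta\|_1}$, and $\epsilon,\xi,\zeta$ are independent. Under the reference law, $c$ is uniform on the centers, $Y\sim N(c,\nu^2I)$ and $\tilde v=\zeta/K$. As $\eta_m^2\le\kappa$, this part costs at most $K+\eta_m^2/(2\nu^2)+K\|v\|_1\le3K$.

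Let $\tilde y_i$ be the vector $X_i\tilde v$ with its entries clipped to $[-1,1]$. Given $\epsilon$, each entry of $\tilde y_i-X_iv$ has second moment at most $2/K^2\le2\nu^4$. Let $A$ have rows $a_i=\nabla g_i(Y,\tilde y_i)$. Each $a_i$ is a function of $(Z_0,\epsilon_{<i})$ and has norm at most $1$. Lemma~\ref{lem:soft}(b) gives
\begin{equation}\label{eq:lin}
\E\big(u_i-g_i(Y,\tilde y_i)-\ip{a_i}{\theta-Y}\big)^2\lesssim\nu^4,\qquad\E\|A-A^*\|_F^2\lesssim n\nu^2 .
\end{equation}
Since $\lambda_m>\lambda_m^*$ and $\lambda_m\ge n\nu^2/K$, it follows from \eqref{eq:D} that $\E\D_{\lambda_m}(A)\lesssim K$.

Given $(\epsilon,Z_0)$, draw $Z_1,\dots,Z_n$ from the law $\mathsf P$ of Lemma~\ref{lem:lin} with $\vartheta=\theta-c$, $\rho=\eta_m$ and $\lambda=\lambda_m$. The law $\mathsf Q$ of that lemma is an admissible reference, so the whole message costs at most $C2^m$. Let $\hat u_i^m$ be the number
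\[
g_i(Y,\tilde y_i)+\ip{a_i}{c-Y}+\hat Z_i
\]
clipped to $[-1,1]$. This sequence is decodable. By \eqref{eq:lin} and Lemma~\ref{lem:lin},
\[
\mathcal E_m:=\Big(\sum_i\E(u_i-\hat u_i^m)^2\Big)^{1/2}\lesssim\sqrt n\,\kappa2^{-m}+\sqrt{\lambda_m}\,\eta_m .
\]

\emph{Step 3: chaining.} Draw the messages of different levels independently given $\epsilon$, and write
\[
\sigma(u_i)=\sigma(\hat u_i^{m_0})+\sum_{m>m_0}\big(\sigma(\hat u_i^m)-\sigma(\hat u_i^{m-1})\big)+\big(\sigma(u_i)-\sigma(\hat u_i^{m_1})\big).
\]
By Lemma~\ref{lem:dv}, the first term contributes at most $C\sqrt{n\kappa}$ to $\Lambda$, and the $m$th difference contributes at most $C2^{m/2}(\mathcal E_m+\mathcal E_{m-1})$. The last term contributes at most $\sqrt n\,\mathcal E_{m_1}\le2^{(m_1+1)/2}\mathcal E_{m_1}$. By the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
\Lambda\lesssim\sqrt{n\kappa}+\sum_m2^{m/2}\mathcal E_m\lesssim\sqrt{n\kappa}+\Big(\sum_m2^m\lambda_m\Big)^{1/2}\Big(\sum_m\eta_m^2\Big)^{1/2}\lesssim\sqrt{n\Gamma_n}.
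\]

\emph{Proof of (ii).} Write $z=(\theta,v)$ and $h_i(z)=\sigma(g_i(\theta,X_iv))$. The derivatives of $h_i$ of order at most two grow polynomially. With $\xi$ standard Gaussian and $\Delta_z$ the Laplacian in $z$, the heat equation gives
\begin{equation}\label{eq:heat}
h_i(z)=\E_\xi h_i(z+\xi)-\frac12\int_0^1\E_\xi\,\Delta_zh_i(z+\sqrt u\,\xi)\,du .
\end{equation}
The map $v\mapsto g_i(\theta,X_iv)$ is linear with gradient of norm at most $1$. By Lemma~\ref{lem:soft}(a), at every point,
\[
|h_i|\le\sqrt S,\qquad|\Delta_zh_i|\le\mu(S+1)+4\sqrt S .
\]
At the point $z+\sqrt u\,\xi$, and given $\epsilon$, the attention weights are independent of the values. Each value is Gaussian with mean in $[-1,1]$ and variance at most $1$. Thus $\E S^2\le10$.

Let $c$ be a center of level $m_0$ within $\eta_{m_0}$ of $\theta$. Consider the message $Z_0=(c,z+\sqrt u\,\xi)$, with a uniform $c$ followed by $N((c,0),uI)$ as reference. It costs at most $\kappa+(\kappa+1)/(2u)\le2\kappa/u$. Applying Lemma~\ref{lem:dv} to each term of \eqref{eq:heat} yields
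\[
\Lambda\lesssim\sqrt{n\kappa}+(1+\mu)\int_0^1\sqrt{n\kappa/u}\,du\lesssim(1+\mu)\sqrt{n\kappa}.
\]

\emph{Proof of (iii).} On deterministic inputs, composition with a $1$-Lipschitz function does not increase Rademacher complexity \cite{LT}. We may therefore replace $\sigma$ by the identity and use (ii).
\end{proof}

Apart from the trivial bound $1$, none of the three estimates can be improved, whatever the profile.

\begin{theorem}\label{thm:opt}
Let $\eta$ be a profile and $n\ge1$. For each statement below there are a dimension $d$, a fixed query and a set $\W$ such that $\Theta$ has profile $\eta$ and the statement holds, already on inputs with $T=2$.
\begin{enumerate}
\item[(i)] For $\sigma=\mathrm{ReLU}$, we have $\Rs_n(\F)\gtrsim\min\{1,\sqrt{\Gamma_n/n}\}$.
\item[(ii)] For $\sigma=\mathrm{ReLU}$ or the identity, we have $\Rs_n(\F)\ge\Rc_n(\F)\gtrsim\min\{1,\sqrt{\kappa/n}\}$.
\end{enumerate}
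\end{theorem}
The proof is in Appendix~\ref{app:opt}. We turn to singular value constraints. With a fixed query only the vector $W_{QK}^\top x_1$ matters, so the effect of rank is seen with a free query. Define
\[
P=1+\sum_{j\le\min\{r,n\}}p_j,\qquad L_j=\log\Big(e+\frac{\min\{n,jd\}}P\Big),\qquad\tilde P=1+\sum_{j\le\min\{r,n\}}p_jL_j .
\]

\begin{theorem}\label{thm:spec}
Let $\W=\W_\beta$, with a free query.
\begin{enumerate}
\item[(i)] We have $\Rs_n(\F)\lesssim(\tilde P/n)^{1/2}$. If $\sigma$ is $\mu$-smooth, then $\Rs_n(\F)\lesssim(1+\mu)(P/n)^{1/2}$.
\item[(ii)] If $d\ge5$ and $\sigma$ is ReLU or the identity, then $\Rs_n(\F)\gtrsim\min\{1,(P/n)^{1/2}\}$.
\item[(iii)] If $d\ge5$, $\sigma$ is ReLU, and either $\beta_r\ge1$ or $n\ge r^2$, then $\Rs_n(\F)\gtrsim\min\{1,(\tilde P/n)^{1/2}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) here, and (ii) and (iii) in Appendix~\ref{app:spec}. If $n<r$, apply the Gram--Schmidt process to the queries in order. The $i$th query becomes $O\tilde x_i$, where $O=O(\epsilon)\in\R^{d\times n}$ has orthonormal or zero columns, and $\tilde x_i\in\mathbb B^n$ is predictable. The scores of $X_i$ are $\ip{O^\top W_{QK}}{\tilde x_ix_t^\top}$. The matrix $O^\top W_{QK}$, padded with zero rows, lies in $\W_{(\beta_1,\dots,\beta_n)}$. The proof of Theorem~\ref{thm:main} applies to this parametrization, so we may assume $r\le n$.

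For $2^m\ge10P$, Lemma~\ref{lem:cover} with $J=2^m/(10d)$ allows us to take
\[
\eta_m^2=52\sum_jp_j\min\{1,10jd/2^m\}^2\le52P .
\]
For smaller $m$, let $\eta_m$ be one sufficiently large number. Then $10P\le\kappa\le104P$. Moreover,
\[
\sum_{m:\ 10P\le2^m\le n}\min\{1,10jd/2^m\}^2\lesssim L_j ,
\]
so $\Gamma_n\lesssim\tilde P$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rank}
Let $\W=\{W:\operatorname{rank}W\le r,\ \|W\|_{2\to2}\le\beta\}$ with $\beta\ge1$, $1\le r\le d$, $d\ge5$ and a free query. Put $P_0=rd\log(1+\beta^2/d)$. For every $n$,
\[
\Rs_n(\F)^2\asymp
\begin{cases}
\min\{1,P_0/n\}&\text{for the identity activation},\\[1mm]
\min\Big\{1,\dfrac{P_0}n\log\Big(e+\dfrac{\min\{n,rd\}}{P_0}\Big)\Big\}&\text{for ReLU}.
\end{cases}
\]
\end{corollary}
\begin{proof}
Take $\beta_j=\beta$ in Theorem~\ref{thm:spec}, and note that $p_j\ge\log2$. If $r>n$, both sides are of order $1$. Otherwise $P\asymp P_0$, and $\tilde P\asymp P_0L_r$ because $L_j\le L_r$ for all $j$ and $L_j\gtrsim L_r$ for $j\ge r/2$.
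\end{proof}

The next corollary is stated in the original units. Its hypothesis is the covering hypothesis of the main theorem of \cite{Truong}, evaluated at the query token as in the proof given there.

\begin{corollary}\label{cor:q}
With a fixed query, let $N(\varepsilon)$ be the Euclidean covering number of $\{W^\top x_{\texttt{[CLS]}}:W\in\W\}$ at radius $\varepsilon/(2B_x^2)$. If $\log N(\varepsilon)\le q^2/\varepsilon^2$ for all $\varepsilon>0$, then
\[
\Rc_n(\F)\le\Rs_n(\F)\lesssim B\sqrt{\frac{1+q/B_x}n}.
\]
If $\log N(\varepsilon)\le a\log(b/\varepsilon^2)$ for $\varepsilon^2<b$, the same holds with $a\log(e+b/(aB_x^2))$ in place of $q/B_x$.
\end{corollary}
\begin{proof}
After normalization, the radius $\varepsilon/(2B_x^2)$ becomes $\varepsilon/(2B_x)$. In the first case take $\eta_m=q2^{-m/2}/(2B_x)$. Then $\kappa\le1+q/B_x$ and $\Gamma_n\le3\kappa$. In the second case take $\eta_m^2=be^{-2^m/a}/(4B_x^2)$, so that $\kappa\le1+2a\log(e+b/(aB_x^2))$. The levels with $\kappa\le2^m<a$ contribute at most $2a$ to $\Gamma_n$, since $\eta_m^2\le2^m$ there. The remaining terms decay geometrically and contribute at most $2\kappa$.
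\end{proof}

To pass to the generalization error without losing a logarithm, we use an auxiliary lemma, proved in Appendix~\ref{app:loss}. Call a loss \emph{regular} if it is bounded, $\ell(\cdot,y)\in C^2[-1,1]$, and its first two derivatives are bounded by $1$. The logistic loss and a quarter of the squared loss are regular for $|y|\le1$.

\begin{lemma}\label{lem:loss}
Let $G\ge1$, and suppose that $\Rs_N(\F)\le G/\sqrt N$ for all $N\le n$. Then $\Rs_n(\ell\circ\F)\lesssim G/\sqrt n$ for every regular loss.
\end{lemma}

\begin{corollary}\label{cor:gap}
For a regular loss and any joint law of the examples, every upper bound on $\Rs_n(\F)$ in Theorems~\ref{thm:main} and~\ref{thm:spec} also bounds $\mathrm{gap}_n$, up to a universal constant. For the squared loss, the supremum of $\mathrm{gap}_n$ over all laws is at least $2\Rs_n(\F)$, so the lower bounds transfer as well.
\end{corollary}
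\begin{proof}
For a given profile, $\Gamma_N\le\Gamma_n$ when $N\le n$. The profile used in Theorem~\ref{thm:spec} for $n$ examples also serves for fewer. Hence Lemma~\ref{lem:loss} and \eqref{eq:gap} apply. For the converse, take predictable inputs and $y_i=\epsilon_i$. The $i$th summand in \eqref{eq:gap} is then $2\epsilon_if(X_i)$.
\end{proof}

\begin{remark}
We note two consequences.
\begin{itemize}
\item For $\beta=1$ and $r\le n$, Corollary~\ref{cor:rank} gives the rate $\sqrt{r/n}$ for the identity. For ReLU the rate is larger by a factor of order $\sqrt{\log(e+\min\{d,n/r\})}$. Thus a rate $O(1/\sqrt n)$ that is uniform in $d$ survives dependence for smooth activations, but not for ReLU.
\item In online prediction with the absolute loss, the minimax regret lies between $n\Rs_n(\F)$ and $2n\Rs_n(\F)$ \cite{RSTb}. Our two-sided bounds therefore determine it too.
\end{itemize}
\end{remark}

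\subsection{Single Layer Multiple Heads}
When the outputs of $H$ heads are added, as in \cite{TT,Truong}, both complexities are multiplied by exactly $H$. The upper bound follows by splitting the supremum, and the lower bound by taking identical heads. Our bounds on $\Rc_n$ and $\Rs_n$ therefore carry over with this factor.

\section{Comparison with Existing Results}
Under both covering hypotheses of Corollary~\ref{cor:q}, the main theorem of \cite{Truong} bounds $\Rc_n(\F)$ by a sum of nonnegative terms. One of them is
\[
\frac{24B}{\sqrt n}\cdot\frac q{B_x}\log\frac{B_x}{\varepsilon_0},
\]
where $\varepsilon_0\le B_x/2$ is a scale below which the parametric covering bound is the smaller one. (We read the repeated factor $B_{W_c}$ there as $B_{W_v}$.) For $q\ge B_x$, Corollary~\ref{cor:q} gains a factor of order at least $\sqrt{q/B_x}\,\log(B_x/\varepsilon_0)$, while bounding a larger quantity. For $q<B_x$ it gives $B/\sqrt n$, an order that can occur even when $\W$ is a single matrix. Table~\ref{tab} summarizes the comparison.

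\begin{table}[ht]
\centering
\caption{Bounds under $\log N(\varepsilon)\le q^2/\varepsilon^2$, in normalized units, for $1\le q\le\sqrt n$.}
\label{tab}
\begin{tabular}{lccc}
\hline
&Trauger and Tewari \cite{TT}&Truong \cite{Truong}&This paper\\
\hline
Examples&i.i.d.&i.i.d.&arbitrarily dependent\\
Parametric covering bound&not needed&needed&not needed\\
Order of $\sqrt n\times$ bound&$q\log(e\sqrt n/q)+\sqrt{\log 2d}$&at least $q\log(1/\varepsilon_0)$&$\sqrt q$\\
Matching lower bound&no&no&yes\\
\hline
\end{tabular}
\end{table}

For rank $r$ and bounded spectral norm, parameter counting gives rates of order $\sqrt{rd/n}$. The bound of \cite{SI} has this order too, up to logarithms that include $\log T$. It covers deep networks with different constraints on the value matrices, so it is not contained in our results. For the class studied here, Corollary~\ref{cor:rank} shows that $d$ can be removed for the identity and replaced by at most $\log d$ for ReLU. The bounds of \cite{Li} concern excess risk, which is a different quantity from the uniform gap.

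\section{Conclusion}
For a single-layer Transformer on dependent data, the covering numbers of the query--key weights act through $\kappa$ when the activation is smooth, and through $\Gamma_n$ when it is only Lipschitz. Both quantities are optimal for every profile, and they give sharp rates under rank constraints. We have not treated several layers or vector-valued outputs. For ReLU, our bounds in Theorem~\ref{thm:spec} are not shown to match when both $\beta_r<1$ and $n<r^2$.

\appendices
\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
Let $\sigma$ be ReLU or the identity, and put $h=\sigma\circ\tanh$. For $U\subset\R^D$, define
\[
V_N(U)=\sup_{(z_i)}\ \E\sup_{\vartheta\in U}\sum_{i=1}^N\epsilon_ih(\ip\vartheta{z_i}),
\]
where the $z_i\in\mathbb B^D$ are predictable. We call the sum the \emph{gain} of $\vartheta$. Randomness independent of the signs may be used to choose the $z_i$, since it can be fixed afterwards. Playing two games in succession shows that $V_{N+N'}(U\times U')\ge V_N(U)+V_{N'}(U')$. The sequence $N\Rs_N(\F)$ is nondecreasing, by Jensen's inequality, and subadditive. Hence
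\begin{equation}\label{eq:sub}
N\Rs_N(\F)\le5n\Rs_n(\F)\qquad\text{for }N\le5n .
\end{equation}
We also use Khintchine's inequality: a sum of $k$ fair signs has mean absolute value at least $\sqrt{k/2}$.

\begin{lemma}\label{lem:halve}
Let $\sigma$ be ReLU. Let $1\le a\le b$ and $N_l\ge2^l$, for $a\le l\le b$, be integers, and let $N=\sum_lN_l$ and $0<\rho^2\le2^{a-1}$. If $U\subset\R^{2^b}$ contains a $(\rho/600)$-net of the sphere of radius $\rho$, then $V_N(U)\ge\frac\rho{600}\sum_l\sqrt{N_l}$.
\end{lemma}
\begin{proof}
Start with $E_b=\R^{2^b}$, and run phases $l=b,b-1,\dots,a$. In phase $l$, choose a uniformly random orthonormal basis of $E_l$ and present each basis vector $k_l=\lfloor N_l2^{-l}\rfloor$ times. Let $S^l\in\R^{2^l}$ list the sums of the signs these vectors receive. Pair consecutive basis vectors, and from each pair keep the one with the larger sum, the first in case of a tie. Let $E_{l-1}$ be the span of the kept vectors. At the end, draw $\vartheta$ uniformly from the sphere of radius $\rho$ in $E_{a-1}$.

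Condition on everything up to the end of phase $l$. The rest of the construction is invariant in law under orthogonal maps of $E_{l-1}$, so $\vartheta$ is uniform on the sphere of radius $\rho$ in $E_{l-1}$. Discarded vectors therefore contribute nothing. For a kept vector $z$, the variable $\ip\vartheta z$ is symmetric, has variance $\rho^22^{1-l}$, and has kurtosis at most $3$. By the Paley--Zygmund inequality, it is at least $\rho2^{-l/2}$ with probability at least $1/24$. Since $h\ge0$, and $h(x)\ge x/2$ on $[0,1]$, the conditional mean of $h(\ip\vartheta z)$ is at least $\rho2^{-l/2}/48$. This mean is a deterministic number. The larger sum of a pair has mean at least $\sqrt{k_l}/2$. The expected gain in phase $l$ is thus at least
\[
2^{l-1}\cdot\frac{\sqrt{k_l}}2\cdot\frac{\rho2^{-l/2}}{48}\ge\frac{\rho\sqrt{N_l}}{300}.
\]
Now move $\vartheta$ to a point of the net. As $h$ is $1$-Lipschitz and the basis is orthonormal, the gain in phase $l$ changes by at most $\|S^l\|\rho/600$. Finally, $\E\|S^l\|\le\sqrt{N_l}$.
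\end{proof}

To realize these games, take $d=D+1$ and
\[
x_1=(0,-1)/\sqrt2,\qquad x_2=(z,1)/\sqrt2,\qquad\theta=(2\sqrt2\,\vartheta,0),\qquad W_{QK}=2x_1\theta^\top .
\]
A single hidden unit with value vector $e_d$ outputs $h(\ip\vartheta z)/\sqrt2$. So if $U$ has profile $\eta/3$, we obtain a set $\Theta$ with profile $\eta$ and $N\Rs_N(\F)\ge V_N(U)/\sqrt2$.

\emph{Proof of (ii).} On the input $(x_1,x_1)$, the class takes both values $\pm1/\sqrt2$ for any nonempty $\W$. Hence $\Rc_n(\F)\gtrsim n^{-1/2}$, which settles the case $\kappa=1$. If $\kappa\ge2$, take $U=\{\pm1/3\}^{\kappa/2}$. It has fewer than $e^\kappa$ points, and its radius $\sqrt{\kappa/2}/3$ is less than $\eta_m/3$ for $m<m_0$. Thus it has profile $\eta/3$. Present each of the first $k=\min\{n,\kappa/2\}$ coordinate vectors $\lfloor n/k\rfloor$ times, and $z=0$ in the remaining rounds. Matching each coordinate of $\vartheta$ to the sign of its sum gives an expected gain $\gtrsim\sqrt{nk}$. These inputs are deterministic, so (ii) follows.

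\emph{Proof of (i).} Let $\mathcal I=\{m:m_0+4\le m\le\log_2n\}$ and $\Xi=\sum_{m\in\mathcal I}\eta_m^2$. Then $\Gamma_n\le5\kappa+\Xi$, so by (ii) we may assume $\Xi\ge\kappa$. Split $\mathcal I$ into maximal intervals on which $\rho_m=2^{\lfloor\log_2\eta_m\rfloor}/6$ is constant. To an interval $[a+3,b+3]$ with value $\rho$, attach a $(\rho/600)$-net of the sphere of radius $\rho$ in $\R^{2^b}$, with at most $1201^{2^b}\le e^{2^{b+3}}$ points. Let $U$ be the product of these nets.

Fix $m\ge0$. The factors whose intervals end before $m$ have at most $e^{2^m}$ points jointly. The other factors have radii at most $\eta_m/6$, and these radii decrease by a factor of at least $2$ from one factor to the next. Their product therefore lies in a ball of radius $\eta_m/3$. So $U$ has profile $\eta/3$.

Each factor satisfies $\rho^2\le\kappa\le2^{a-1}$. Apply Lemma~\ref{lem:halve} with $N_{m-3}=2^m+\lfloor n\eta_m^2/\Xi\rfloor$. This uses at most $3n$ rounds in total, and the expected gain is $\gtrsim\sum_{m\in\mathcal I}\eta_m^2\sqrt{n/\Xi}=\sqrt{n\Xi}$. Inequality \eqref{eq:sub} gives (i).\hfill$\square$

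\section{Proof of the Lower Bounds in Theorem \ref{thm:spec}}\label{app:spec}
We first adapt the usual binary search argument for thresholds.

\begin{lemma}\label{lem:ball}
Let $\sigma$ be ReLU or the identity, $D\ge2$, $\rho>0$ and $p=D\log(1+\rho^2/D)$. For every integer $N\ge p$, we have $V_N(\rho\mathbb B^D)\gtrsim\sqrt{Np}$.
\end{lemma}
\begin{proof}
Put $(I,J)=(\lceil\rho^2/2\rceil,1)$ if $\rho^2\le D$, and $(I,J)=(\lfloor D/2\rfloor,1+\lfloor\log_2(\rho/\sqrt D)\rfloor)$ otherwise. Let $\alpha=\rho/\sqrt{I+1}$ and $\gamma=\tanh(\alpha2^{-J}/\sqrt2)$. In both cases
\[
I<D,\qquad IJ\le\lceil p\rceil\le N,\qquad\gamma\gtrsim\min\{1,\rho\},\qquad\gamma^2IJ\gtrsim p .
\]
For each $j\le I$ and $l=1,\dots,J$ in turn, present the vector
\[
z=\frac1{\sqrt2}\Big(e_j-\sum_{l'<l}b_{jl'}2^{-l'}e_{I+1}\Big)
\]
$\lfloor N/(IJ)\rfloor$ times. Let $S_{jl}$ be the sum of the signs received, and set $b_{jl}=1$ if $S_{jl}>0$ and $b_{jl}=-1$ otherwise. Present $z=0$ in unused rounds. The vector $\vartheta=\alpha e_{I+1}+\alpha\sum_{j,l}b_{jl}2^{-l}e_j$ has norm at most $\rho$. In step $(j,l)$ it satisfies $b_{jl}\ip\vartheta z\ge\alpha2^{-J}/\sqrt2$. Its gain is therefore at least $\gamma\sum_{j,l}\max\{S_{jl},0\}$, whose mean is $\gtrsim\gamma\sqrt{NIJ}$.
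\end{proof}

Let $D=\lfloor(d-1)/2\rfloor$ and $r'=\min\{r,n,D\}$. Then $D\ge\max\{2,d/3\}$ and $r'\ge\min\{r,n\}/3$. For $j\le r'$ and $z\in\mathbb B^D$, let $x=(e_j,z,1)/\sqrt3\in\R^{2D+1}$, padded with a zero if necessary, and use the input $(x,-x)$. Let $W_{QK}$ vanish outside a block $3M$, with $M\in\R^{r'\times D}$, placed so that the scores are $\pm e_j^\top Mz$. A single hidden unit then outputs $h(e_j^\top Mz)/\sqrt3$.

A matrix with $r'\le D$ independent rows, each uniform on the unit sphere of $\R^D$, has spectral norm at most a universal $C_0\ge1$ with probability at least $1/2$ \cite[Theorem 4.6.1]{Vershynin}. Put $\rho_j=\beta_j/(3C_0)$. We claim that, for $N=\sum_{j\le r'}N_j$,
\begin{equation}\label{eq:rows}
N\Rs_N(\F)\gtrsim\sum_{j\le r'}V_{N_j}(\rho_j\mathbb B^D).
\end{equation}
Play the game for $\rho_j\mathbb B^D$ in row $j$, but present $O_jz$ in place of $z$, where the $O_j$ are independent uniformly random orthogonal matrices. Let $\vartheta_j$ maximize the gain in the unrotated game. This gain is nonnegative and depends only on the signs. Let $M$ have rows $O_j\vartheta_j$. Given the signs, the nonzero rows have independent uniform directions. With conditional probability at least $1/2$, the matrix $3M$ is thus $\operatorname{diag}(\beta_1,\dots,\beta_{r'})$ times a contraction, and then $W_{QK}\in\W_\beta$. Otherwise use $W_{QK}=0$. This proves \eqref{eq:rows}.

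\emph{Proof of (ii).} The input $(e_1,e_1)$ gives $\Rs_n(\F)\gtrsim n^{-1/2}$, so assume $n\ge2$. If $P>n$, shrink the $\beta_j$ by a common factor until $P=n$. Take $N_j=\lceil np_j/P\rceil\ge p_j$, so that $N\le2n$. We have $p_j\ge D\log(1+\rho_j^2/D)\gtrsim p_j$. By Lemma~\ref{lem:ball}, the right side of \eqref{eq:rows} is at least a constant times
\[
\sqrt{n/P}\sum_{j\le r'}p_j\ge\tfrac13(P-1)\sqrt{n/P}.
\]
Together with \eqref{eq:sub} and the bound $n^{-1/2}$, this gives (ii).

\emph{Proof of (iii).} For a large universal constant $C_1$, let
\[
\mathcal J=\{j\le r':L_j\ge C_1\},\qquad\Xi=\sum_{j\in\mathcal J}\beta_j^2L_j .
\]
Since $p_j\le p_{\lceil j/3\rceil}$, $L_j\le L_{\lceil j/3\rceil}+\log3$ and $p_j\le\beta_j^2$, we have $\tilde P\lesssim P+\Xi$. By (ii), it suffices to prove $\Rs_n(\F)\gtrsim\sqrt{\Xi/n}$.

Let $j\in\mathcal J$. The ratio $d/p_j\ge jd/P$ is large, so $\beta_j^2\le d$ and $p_j\asymp\beta_j^2$. Put $n_j=np_j/P+n/r$, so that $\sum_jn_j\le2n$. If $\beta_j\ge1$, then
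\[
\min\{n_j,d\}/\beta_j^2\gtrsim\min\{n,jd\}/P .
\]
If $\beta_j<1$, then $n\ge r^2$ by hypothesis, and
\[
\min\{n_j,d\}\ge\min\{\sqrt n,d\}\ge(\min\{n,jd\}/P)^{1/2}.
\]
In both cases, for $C_1$ large enough, the integers $l\ge1$ with $2\rho_j^2\le2^l\le\min\{n_j,D\}$ form an interval with $L_j'\ge L_j/2$ elements. Apply Lemma~\ref{lem:halve} in row $j$ with these phases, giving phase $l$ exactly $2^l+\lfloor n\beta_j^2L_j/(\Xi L_j')\rfloor$ rounds. In total at most $5n$ rounds are used. Row $j$ has expected gain $\gtrsim\beta_j^2L_j\sqrt{n/\Xi}$. Summing over $\mathcal J$ and using \eqref{eq:rows} and \eqref{eq:sub} completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:loss}}\label{app:loss}
We may assume $n>16G^2$. Fix predictable inputs and labels, and write $\ell_i=\ell(\cdot,y_i)$. Let $f^*\in\F$ be any function of $\epsilon$, and put $u_i=f^*(X_i)$. We must show that $\E\sum_i\epsilon_i\ell_i(u_i)\lesssim G\sqrt n$.

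\emph{Step 1: weighted martingales.} In any filtration, let $\zeta_i\in[-2,2]$ be martingale differences, and let $X_i$ and $a_i\in[-2,2]$ be known before round $i$. If $\E\sum_i|a_i|\lesssim N$ for an integer $1\le N\le n$, then
\begin{equation}\label{eq:weight}
\E\sup_{f\in\F}\sum_i\zeta_ia_if(X_i)\lesssim G\sqrt N .
\end{equation}
Indeed, by Jensen's inequality we may replace $a_i$ by $2\operatorname{sign}(a_i)\mathbf 1\{2U_i\le|a_i|\}$, where the $U_i$ are uniform on $[0,1]$, independent of everything, and revealed at the start. Cut the rounds with a nonzero coefficient into consecutive groups of $N$. The expected number of nonempty groups is bounded by a constant. A centered variable in $[-4,4]$ is dominated in convex order by four times a fair sign. By backward induction, each group therefore contributes at most $4N\Rs_N(\F)$, conditionally on the past at its start. This proves \eqref{eq:weight}.

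\emph{Step 2: messages.} This step follows the idea of the fractional covers in \cite{BDR}. The dimension $\mathrm{fat}_\delta$ of a class is the largest $N$ for which there are predictable inputs $X_i'$ and predictable reals $t_i$ such that, for every sign sequence, some member $f$ satisfies $\epsilon_i(f(X_i')-t_i)\ge\delta/2$ for all $i\le N$. The empty class has dimension $-1$.

Let $J$ be the largest integer with $4^{-J}\ge G/\sqrt n$, and let $\delta=2^{-j}$ with $1\le j\le J$. Put $F=4G^2/\delta^2<n$. The hypothesis gives $\mathrm{fat}_\delta(\F)\le F$. Partition $[-1,1]$ into intervals of length $\delta$. Maintain a class $\mathcal V\ni f^*$, initially $\F$. In round $i$, predict the midpoint of an interval $I$ that maximizes the dimension of $\mathcal V_I=\{f\in\mathcal V:f(X_i)\in I\}$. Call the round an \emph{error} if the prediction misses $u_i$ by more than $2\delta$. In that case the interval $I'\ni u_i$ is at distance at least $\delta$ from $I$. Hence $\mathcal V_{I'}$ has smaller dimension than $\mathcal V$, since otherwise $\mathcal V_I$ and $\mathcal V_{I'}$ together would witness a larger dimension for $\mathcal V$.

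Mark each round independently with probability $\alpha=\min\{1,G^2/(n\delta^6)\}$. At a marked error, replace $\mathcal V$ by $\mathcal V_{I'}$ and the prediction by the midpoint of $I'$. Denote the resulting predictions by $\hat u_i^j$. There are at most $F$ marked errors. Whether a round is an error is independent of its own mark, so the expected number of unmarked errors is at most $F(1-\alpha)/\alpha\le4n\delta^4$. Thus
\begin{equation}\label{eq:four}
\sum_i\E(u_i-\hat u_i^j)^4\lesssim n\delta^4 .
\end{equation}
The predictions are decodable from the message $Z_0$ consisting of the marked set $\mathcal M$ and the list of marked errors with their intervals. Given $\mathcal M$, the number of possible lists is at most
\[
\sum_{l\le F}\binom{|\mathcal M|}l(2/\delta)^l\le\delta^{-5F}(1+2\delta^4)^{|\mathcal M|}.
\]
With the true law of $\mathcal M$ and a uniform list as reference, the cost is at most $5F\log(1/\delta)+2\delta^4\alpha n\lesssim G^2\delta^{-3}$. For $j=0$, take $\hat u_i^0=0$ and an empty message.

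\emph{Step 3: chaining the tangent lines.} Let $H_i^j=\ell_i(\hat u_i^j)+\ell_i'(\hat u_i^j)(u_i-\hat u_i^j)$, so that
\[
|H_i^j-\ell_i(u_i)|\le(u_i-\hat u_i^j)^2/2 .
\]
By \eqref{eq:weight}, $\E\sum_i\epsilon_iH_i^0\lesssim G\sqrt n$. By \eqref{eq:four}, $\sum_i\E|H_i^J-\ell_i(u_i)|\lesssim n4^{-J}\lesssim G\sqrt n$.

Fix $1\le j\le J$ and $\delta=2^{-j}$. Draw the messages of levels $j$ and $j-1$ independently given $\epsilon$, and let $b_i$ be the conditional mean of $\epsilon_i$ given these messages and $\epsilon_{<i}$. Lemma~\ref{lem:dv} with $\psi_i=b_i$ shows that $\sum_i\E b_i^2\lesssim G^2\delta^{-3}$. We can write $H_i^j-H_i^{j-1}=c_i+a_iu_i$ with decodable $c_i$ and $a_i=\ell_i'(\hat u_i^j)-\ell_i'(\hat u_i^{j-1})$. By \eqref{eq:four}, $\E\sum_i|a_i|\lesssim n\delta$. The variables $\epsilon_i-b_i$ are martingale differences in the filtration enlarged by the two messages. The Cauchy--Schwarz inequality, \eqref{eq:four}, and \eqref{eq:weight} with $N=\lceil n\delta\rceil\le2n\delta$ give
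\begin{align*}
\E\sum_i\epsilon_i(H_i^j-H_i^{j-1})&=\E\sum_ib_i(H_i^j-H_i^{j-1})+\E\sum_i(\epsilon_i-b_i)a_iu_i\\
&\lesssim\sqrt{G^2\delta^{-3}\cdot n\delta^4}+G\sqrt{n\delta}=2G\sqrt n\,2^{-j/2}.
\end{align*}
Summing over $j$ proves the lemma.\hfill$\square$

\end{document}
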